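# Split variational inclusions with Bregman resolvents: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas, Gürsoy, Ibrahim and Khan stated a strong convergence theorem for split variational inclusions in uniformly convex and uniformly smooth Banach spaces. We show that it is false as printed, already in dimension two. We then give a short proof of its conclusion, for the same iteration and step sizes in dimension at least two, under three added conditions: some solution meets the constraints, the resolvent parameters do not tend to zero, and the residuals satisfy an angle inequality. None of the three can be omitted. The last is automatic when the second space is a Hilbert space and $p=2$. If one step of the iteration is changed, the first two conditions suffice in all uniformly convex and uniformly smooth spaces. No demiclosedness assumption is needed.

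**Mathematics Subject Classification.** 47J25, 47H05.

**Keywords.** Split variational inclusion, maximal monotone operator, Bregman distance, shrinking projection, strong convergence.

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set $C$ whose image under a linear map $A$ lies in a closed convex set $Q$. In Euclidean spaces, Byrne [3] solved it by the iteration
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),$$
where $P$ denotes metric projection. Schöpfer *et al.* [13] carried this method to Banach spaces in the form
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\gamma_nA^*J(I-P_Q)Ax_n\big).\tag{1.1}$$
Here $J$ is a duality map and $\Pi_C$ is a Bregman projection, while $P_Q$ is still the metric projection. Moudafi [10] and Byrne *et al.* [4] studied, in Hilbert spaces, the split variational inclusion
$$0\in Ux,\qquad 0\in T(Ax)\tag{1.2}$$
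for maximal monotone operators $U$ and $T$. Takahashi [14] treated (1.2) in two Banach spaces by generalized resolvents. Related split problems were solved by Takahashi and Yao [16] and by Zhou *et al.* [19], using the shrinking projection method of Takahashi *et al.* [15].

Abbas *et al.* [1] put Bregman resolvents into (1.1) and added a shrinking projection. Their main result [1, Theorem 2.3] asserts strong convergence to a solution of (1.2). **That statement is false, so it cannot be proved at its printed strength.** In Example 4.1 all its hypotheses hold, yet the iterates stay at a point that is not a solution. We prove the following instead.

- Theorem 2.3 keeps the iteration and step sizes of [1], with $\dim E_1\ge2$. Under conditions (C1) and (C2) of Section 2, it gives a necessary and sufficient criterion for the conclusion of [1]. It verifies the criterion under a further condition (C3), which is weaker than an inequality on which the argument of [1] relies.
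- Theorem 2.6 changes one step and obtains the conclusion under (C1) and (C2) alone, for all the spaces, exponents and operators considered in [1].

The proofs use no weak convergence. They therefore need neither the demiclosedness assumed in [1] nor the weak sequential continuity of $J$ used there. A direct scalar estimate replaces the integral inequality of Xu and Roach [18].

Several ideas are borrowed. Proving norm convergence first and identifying the limit afterwards follows Kimura and Takahashi [7]. The Cauchy argument in Lemma 2.1 appears, in finite dimensions, in Bauschke *et al.* [2, Lemma 3.5], who also avoid demiclosedness. Inequalities like (C3) are built into the classes of mappings used in [16, 19]. The step in Theorem 2.6 combines a difference of duality maps, as in [14], with Bregman projection onto a separating half-space, as in Lorenz *et al.* [9]. Reich and Tuyen [11] used half-spaces of the same kind in Hilbert spaces.

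Throughout, $p,q\in(1,\infty)$ satisfy $1/p+1/q=1$. In this section $E$ is a real uniformly convex and uniformly smooth Banach space.

**Definition 1.1.** Let $f(x)=\|x\|^p/p$. The duality map $J:E\to E^*$ is the derivative of $f$, so that $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. The Bregman distance is
$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p\ \ge 0 .$$
For a nonempty closed convex set $C$, the Bregman projection $\Pi_Cx$ is the minimizer of $\Delta(x,\cdot)$ over $C$. For a maximal monotone $M:E\to2^{E^*}$ and $\delta>0$, the resolvent is $B^M_\delta=(J+\delta M)^{-1}J$.

**Definition 1.2.** The modulus of smoothness of a Banach space $X$ is
$$\rho_X(\mu)=\sup\big\{\tfrac12(\|a+b\|+\|a-b\|)-1:\ \|a\|=1,\ \|b\|\le\mu\big\}.$$

We use three classical facts.

**(F1)** [6, 13] The map $J$ is a norm-continuous bijection, and its inverse is the duality map of $E^*$ with exponent $q$. In particular, $\Delta$ is continuous. The maps $\Pi_C$ and $B^M_\delta$ are single-valued and defined on all of $E$.

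**(F2)** [17, Theorem 2] For each ball of $E$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that $f(a)+f(b)-2f(\frac{a+b}2)\ge g(\|a-b\|)$ on that ball.

**(F3)** [8] If $\dim X\ge2$, then $\rho_X(\mu)\ge\sqrt{1+\mu^2}-1$. Hence $\rho_X(\mu)\ge\mu^2/3$ for $\mu\le1$, and $\rho_X(\mu)\ge3/8$ for $\mu\ge1$.

Expanding the definition of $\Delta$ gives the three-point identity
$$\Delta(x,v)=\Delta(x,y)+\Delta(y,v)+\langle Jx-Jy,y-v\rangle.\tag{1.3}$$
The next lemma is standard, and we include its proof.

**Lemma 1.3.** *Let $C$ and $M$ be as in Definition 1.1.*

(i) *If $y=\Pi_Cx$ and $v\in C$, or if $y=B^M_\delta x$ and $0\in Mv$, then $\Delta(x,y)+\Delta(y,v)\le\Delta(x,v)$.*

(ii) *Let one of the sequences $\{a_n\}$, $\{b_n\}$ be bounded. If $\Delta(a_n,b_n)$ is bounded, then both are bounded. If $\Delta(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

(iii) *If $a_n\to a$, $B^M_{\delta_n}a_n\to a$ and $\limsup\delta_n>0$, then $0\in Ma$.*

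*Proof.* (i) The last term of (1.3) is nonnegative. For the projection this is the first-order optimality condition. For the resolvent it follows from $(Jx-Jy)/\delta\in My$ and monotonicity.

(ii) The first claim follows from $\Delta(a,b)\ge\frac1q\|a\|^p-\|a\|^{p-1}\|b\|+\frac1p\|b\|^p$. The second follows from (F2), because
$$f(a)+f(b)-2f\big(\tfrac{a+b}2\big)=\Delta(a,b)-2\Delta\big(a,\tfrac{a+b}2\big)\le\Delta(a,b).$$

(iii) Put $b_n=B^M_{\delta_n}a_n$. The elements $(Ja_n-Jb_n)/\delta_n\in Mb_n$ tend to $0$ along a subsequence. By monotonicity, $\langle\zeta,c-a\rangle\ge0$ whenever $\zeta\in Mc$. Maximality gives $0\in Ma$. □

## 2. Main results

Let $E_1,E_2$ be real uniformly convex and uniformly smooth Banach spaces. We write $J$ and $\Delta$ in both. Let $U:E_1\to2^{E_1^*}$ and $T:E_2\to2^{E_2^*}$ be maximal monotone, let $A:E_1\to E_2$ be bounded and linear, and let $\Omega$ be the solution set of (1.2).

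Fix nonempty closed convex sets $K_1\subset E_1$ and $Q\subset E_2$. In [1], $Q=AK$ for a closed convex set $K$, and $K_1$ is not specified. Our setting covers both $K_1=K$ and $K_1=E_1$.

Given $x_1\in E_1$ and numbers $\delta_n>0$, consider the scheme
$$\begin{cases}
y_n=B^T_{\delta_n}Ax_n,\quad z_n=\Pi_Qy_n,\quad r_n=Ax_n-z_n,\\
u_n=B^U_{\delta_n}w_n,\\
K_{n+1}=\{v\in K_n:\Delta(u_n,v)\le\Delta(x_n,v)\},\\
x_{n+1}=\Pi_{K_{n+1}}x_1,
\end{cases}\tag{2.1}$$
where $w_n\in E_1$ is still to be chosen. The inequality defining $K_{n+1}$ is affine in $v$, so each $K_n$ is closed and convex. We call $\{x_n\}$ *well defined* if no $K_n$ is empty.

The algorithm of [1] has $A\ne0$ and
$$w_n=J^{-1}(Jx_n-\lambda_nA^*Jr_n),\qquad
\lambda_n=\begin{cases}\|A\|^{-1}\|r_n\|^{1-p},&x_n\ne0,\\ \|A\|^{-p},&x_n=0.\end{cases}\tag{2.2}$$
If $r_n=0$, we take $\lambda_n=0$, so that $w_n=x_n$, as in [1, (2.16)]. When $x_n\ne0$ and $r_n\ne0$, it is further required that
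$$2^qG_q\max\{1,\|x_n\|^p\}\,\rho_{E_1^*}(\mu_n)=\iota\,\frac{\|r_n\|}{\|A\|},\qquad \mu_n=\|x_n\|^{1-p}.\tag{2.3}$$
Here $\iota\in(0,1)$, and $G_q\ge8$ is the constant in [1, (1.4)]. Formulas (2.2) and (2.3) are [1, (2.15) and (2.8)], simplified by $\langle Jr,r\rangle=\|r\|^p$ and $\|Jr\|=\|r\|^{p-1}$.

Theorem 2.3 of [1] assumes also that $\Omega\neq\emptyset$ and that $I-\Pi_QB^T_\delta$ is demiclosed at zero. It concludes that $x_n\to x^*\in\Omega$ with $\Pi_QB^T_{\delta_n}Ax^*=B^T_{\delta_n}Ax^*$. Resolvents fix zeros, and $x_n\in K_1$ for $n\ge2$. So this conclusion says exactly that $\{x_n\}$ converges strongly to a point of the closed convex set
$$\Gamma=\{v\in\Omega\cap K_1:\ Av\in Q\}.$$

Put $\kappa=\max\{1/2,1/q\}<1$. Our conditions are:

**(C1)** $\Gamma\ne\emptyset$.

**(C2)** $\limsup_{n\to\infty}\delta_n>0$.

**(C3)** There are $v\in\Gamma$ and $\theta>\kappa$ such that $\langle Jr_n,Ax_n-Av\rangle\ge\theta\|r_n\|^p$ whenever $x_n$ is defined.

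Condition (C1) is necessary for the conclusion. The inequality in (C3), with $\theta=1$ and for every $v\in\Omega$, is asserted just before [1, (2.11)]. It is derived there as if $z_n$ were the metric projection of $Ax_n$ onto $Q$, and it is false in general.

For $v\in\Gamma$, two applications of Lemma 1.3(i) give
$$\Delta(Ax_n,y_n)+\Delta(y_n,z_n)+\Delta(z_n,Av)\le\Delta(Ax_n,Av).\tag{2.4}$$

**Lemma 2.1.** *Let the points $w_n$ in (2.1) be arbitrary.*

(i) *If some $v\in K_1$ satisfies $\Delta(u_n,v)\le\Delta(x_n,v)$ at every step, then $\{x_n\}$ is well defined and bounded, and $\Delta(x_1,x_n)\le\Delta(x_1,v)$.*

(ii) *If $\{x_n\}$ is well defined and bounded, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point $x^*\in K_1$.*

(iii) *If, in the situation of (ii), (C1) and (C2) hold, $w_n-x_n\to0$ and $r_n\to0$, then $x^*\in\Gamma$.*

*Proof.* (i) By induction $v\in K_n$ for all $n$. Hence $\Delta(x_1,x_n)\le\Delta(x_1,v)$, and Lemma 1.3(ii) gives boundedness.

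(ii) For $m\ge n\ge2$ we have $x_m\in K_n$, so Lemma 1.3(i) yields
$$0\le\Delta(x_n,x_m)\le\Delta(x_1,x_m)-\Delta(x_1,x_n).$$
The bounded sequence $\Delta(x_1,x_n)$ is therefore nondecreasing, hence convergent, and $\sup_{m\ge n}\Delta(x_n,x_m)\to0$. By Lemma 1.3(ii), $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in every $K_n$. Thus $\Delta(u_n,x^*)\le\Delta(x_n,x^*)\to0$, and $u_n\to x^*$.

(iii) Both $w_n$ and $B^U_{\delta_n}w_n$ tend to $x^*$, so $0\in Ux^*$ by Lemma 1.3(iii). Next, $z_n=Ax_n-r_n\to Ax^*$, so $Ax^*\in Q$. For $v\in\Gamma$, (2.4) gives
$$\Delta(Ax_n,y_n)\le\Delta(Ax_n,Av)-\Delta(z_n,Av)\to0 .$$
Hence both $Ax_n$ and $B^T_{\delta_n}Ax_n$ tend to $Ax^*$, and $0\in T(Ax^*)$. □

**Lemma 2.2.** *Let $\dim E_1\ge2$ and $A\ne0$. Assume (2.2) and (2.3), and put*
$$t_n=\lambda_n\|r_n\|^p=\begin{cases}\|r_n\|/\|A\|,&x_n\ne0,\\ (\|r_n\|/\|A\|)^p,&x_n=0.\end{cases}$$
*Then $\Delta(w_n,x_n)\le\kappa t_n$.*

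*Proof.* We may assume $r_n\neq0$. Drop the index $n$, and write $\eta=\lambda A^*Jr$ and $\rho=\rho_{E_1^*}$. Then
$$\Delta(w,x)=\tfrac1q\big(\|Jx-\eta\|^q-\|x\|^p\big)+\langle\eta,x\rangle.\tag{2.5}$$
If $x=0$, this equals $\|\eta\|^q/q\le t/q$. Let $x\ne0$, so that $\|\eta\|\le1$. We show that
$$\Delta(w,x)\le2^{q+2}\max\{1,\|x\|^p\}\,\rho(\mu).\tag{2.6}$$
This suffices, since (2.3) and $G_q\ge8$ bound the right side by $t/2$.

If $\mu>1$, then $\|x\|<1$. By (2.5) and (F3), $\Delta(w,x)\le2^q+1\le\frac38\,2^{q+2}\le2^{q+2}\rho(\mu)$.

If $\mu\le1$, put $b=\|\mu Jx-\mu\eta\|$. As $\mu Jx$ is a unit vector, $|b-1|\le\mu\le1$. Evaluating $\mu Jx+\mu\eta$ at $x/\|x\|$ and using Definition 1.2, we get
$$1+\frac{\langle\eta,x\rangle}{\|x\|^p}\le\|\mu Jx+\mu\eta\|\le2+2\rho(\mu)-b .$$
Hence (2.5) gives
$$\frac{\Delta(w,x)}{\|x\|^p}\le\frac{b^q-1}q-(b-1)+2\rho(\mu).$$
By convexity of $s\mapsto s^q$ on $[0,2]$,
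$$\frac{b^q-1}q-(b-1)\le(b^{q-1}-1)(b-1)\le(b^q-1)(b-1)\le(2^q-1)(b-1)^2 .$$
Finally, $(b-1)^2\le\mu^2\le3\rho(\mu)$ by (F3), and (2.6) follows. □

Here is the corrected form of [1, Theorem 2.3].

**Theorem 2.3.** *Let $\dim E_1\ge2$ and $A\ne0$. Let $\{x_n\}$ be generated by (2.1) and (2.2), subject to (2.3), and assume (C1) and (C2).*

(a) *A well defined sequence $\{x_n\}$ converges strongly to a point of $\Gamma$ if and only if it is bounded and $r_n\to0$.*

(b) *If (C3) holds, then $\{x_n\}$ is well defined and converges strongly to a point of $\Gamma$.*

*Proof.* Note that $t_n\to0$ if and only if $r_n\to0$.

**Step one: proof of (a).** Let $\{x_n\}$ be bounded and $r_n\to0$. Lemmas 2.2 and 1.3(ii) give $w_n-x_n\to0$, so $x_n\to x^*\in\Gamma$ by Lemma 2.1. Conversely, let $x_n\to x^*\in\Gamma$. Then (2.4) with $v=x^*$ gives $\Delta(z_n,Ax^*)\to0$. Hence $z_n\to Ax^*$ and $r_n\to0$.

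**Step two: proof of (b).** Take $v$ and $\theta$ from (C3). By Lemma 1.3(i), identity (1.3) and Lemma 2.2,
$$\begin{aligned}\Delta(u_n,v)\le\Delta(w_n,v)&=\Delta(x_n,v)+\Delta(w_n,x_n)-\lambda_n\langle Jr_n,Ax_n-Av\rangle\\&\le\Delta(x_n,v)-(\theta-\kappa)t_n .\end{aligned}$$
By Lemma 2.1(i) and (ii), $\{x_n\}$ is well defined and bounded, and $x_n$ and $u_n$ have a common limit. The displayed inequality then forces $t_n\to0$, and (a) applies. □

**Corollary 2.4.** *In the setting of Theorem 2.3, including (C1) and (C2), let $E_2$ be a Hilbert space and $p=2$. Then $\{x_n\}$ is well defined and converges strongly to a point of $\Gamma$.*

*Proof.* Let $v\in\Gamma$. Since $\Delta(a,b)=\frac12\|a-b\|^2$ in $E_2$, (2.4) gives
$$\begin{aligned}2\langle r_n,Ax_n-Av\rangle-\|r_n\|^2&=\|Ax_n-Av\|^2-\|z_n-Av\|^2\\&\ge\|Ax_n-y_n\|^2+\|y_n-z_n\|^2\ge\tfrac12\|r_n\|^2 .\end{aligned}$$
So (C3) holds with $\theta=3/4>1/2=\kappa$. □

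**Remark 2.5.** The step rule of [1] has two limitations, which Theorem 2.3 inherits.

(1) It relies on the positivity of the modulus of smoothness [1, Definition 1.5(2)]. This fails on the real line, where $\rho(\mu)=\max\{0,\mu-1\}$. That is why we assume $\dim E_1\ge2$.

(2) Condition (2.3) contains no parameter that can be adjusted at step $n$, and it is very restrictive. If $\{x_n\}$ is bounded, it keeps $\|r_n\|$ away from zero at all indices with $x_n\ne0$ and $r_n\ne0$. By Step one, convergence to a point of $\Gamma$ is possible only if there are finitely many such indices.

The next theorem is free of both limitations and of (C3). Let
$$H_n=\{v\in E_1:\Delta(z_n,Av)\le\Delta(Ax_n,Av)\},\qquad w_n=\Pi_{H_n}x_n.\tag{2.7}$$
By (2.4), $\Gamma\subset H_n$. The set $H_n$ is defined by one affine inequality with linear part $A^*(JAx_n-Jz_n)$. Under (C1), the optimality condition for $w_n$ therefore reads
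$$w_n=J^{-1}\big(Jx_n-\lambda_nA^*(JAx_n-Jz_n)\big)\quad\text{for some }\lambda_n\ge0 .$$
Thus (2.7) replaces $J(Ax_n-z_n)$ in (2.2) by $JAx_n-Jz_n$, and it determines its own step size.

**Theorem 2.6.** *Assume (C1) and (C2). For every $x_1\in E_1$, the sequence generated by (2.1) and (2.7) is well defined and converges strongly to $\Pi_\Gamma x_1$.*

*Proof.* For $v\in\Gamma\subset H_n$, two applications of Lemma 1.3(i) give
$$\Delta(x_n,w_n)+\Delta(u_n,v)\le\Delta(x_n,v).$$
By Lemma 2.1(i) and (ii), $\{x_n\}$ is well defined, and $x_n$ and $u_n$ have a common limit $x^*$. The same inequality gives $\Delta(x_n,w_n)\to0$, so $w_n\to x^*$. Since $w_n\in H_n$,
$$\Delta(z_n,Aw_n)\le\Delta(Ax_n,Aw_n)\to0 .$$
Hence $z_n\to Ax^*$ and $r_n\to0$. Lemma 2.1(iii) gives $x^*\in\Gamma$. By Lemma 2.1(i), $\Delta(x_1,x^*)\le\Delta(x_1,v)$ for all $v\in\Gamma$, so $x^*=\Pi_\Gamma x_1$. □

**Remark 2.7.** With $K_1=E_1$, $Q=E_2$ and $\delta_n=1$, we have $\Gamma=\Omega$ and (C2) holds. Theorem 2.6 then solves (1.2) whenever a solution exists.

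## 3. Application to split minimization

Let $h_i:E_i\to(-\infty,\infty]$, $i=1,2$, be proper, convex and lower semicontinuous. Let $S$ be the set of minimizers $x$ of $h_1$ for which $Ax$ minimizes $h_2$ over $E_2$. The subdifferential $\partial h_i$ is maximal monotone [12], its zeros are the minimizers of $h_i$, and
$$B^{\partial h_i}_\delta x=\operatorname*{argmin}_y\{\delta h_i(y)+\Delta(x,y)\}.$$

**Theorem 3.1.** *Suppose that $S\ne\emptyset$ and $\limsup\delta_n>0$. Take $U=\partial h_1$, $T=\partial h_2$, $K_1=E_1$ and $Q=E_2$. Then the sequence generated by (2.1) and (2.7) converges strongly to $\Pi_Sx_1$.*

*Proof.* Here $\Gamma=S$, so Theorem 2.6 applies. □

## 4. Examples

The first example disproves [1, Theorem 2.3]. It satisfies (C1) and (C2), so it also shows that (C3) cannot be omitted from Theorem 2.3(b).

**Example 4.1.** Fix $p\in(1,\infty)$, $\iota\in(0,1)$ and $\sigma\in(1,\infty)$ with $\sigma\ne p$. Let $E_1=E_2=\mathbb R^2$ with the $\ell_\sigma$ norm. Take $A=I$, $K=K_1=Q=\mathbb R^2$ and $\delta_n=1$.

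By (F3), $2^qG_q\rho_{E_1^*}(1)/\iota>2$. Hence there is $R>1$ with
$$\iota\,\|(1,-R)\|=2^qG_q\,\rho_{E_1^*}(1).\tag{4.1}$$
Put $e=(1,0)$ and $d=(0,R)$. The duality map is given by $(J\xi)_i=\|\xi\|^{p-\sigma}|\xi_i|^{\sigma-1}\operatorname{sgn}\xi_i$. Thus $Je-Jd=(1,-R^{p-1})$, whereas $J(e-d)$ is a positive multiple of $(1,-R^{\sigma-1})$.

Consider the lines
$$C=\{\xi:\xi_1-R^{\sigma-1}\xi_2=1\},\qquad D=\{\xi:\xi_1-R^{p-1}\xi_2=-R^p\}.$$
Then $e\in C$, $d\in D$ and $e\notin D$. Let $U$ and $T$ be the normal cone operators of $C$ and $D$. They are maximal monotone, with resolvents $\Pi_C$ and $\Pi_D$.

The lines are not parallel, so $\Gamma=\Omega=C\cap D$ is a single point, different from $e$. The map $I-\Pi_QB^T_\delta=I-\Pi_D$ is demiclosed at zero, because $D$ is closed and the dimension is finite.

Start at $x_1=e$. Since $Je-Jd$ is normal to $D$, we have $y_1=z_1=d$ and $r_1=e-d$. Also $\mu_1=1$, so (2.3) is exactly (4.1). The functional $Jw_1-Je=-\lambda_1J(e-d)$ is normal to $C$, so $u_1=\Pi_Cw_1=e$. Therefore $K_2=\mathbb R^2$ and $x_2=e$. By induction, (2.3) holds at every step and
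$$x_n=e\notin\Omega\qquad\text{for all }n .$$

Neither $x_n$ nor $r_n$ ever vanishes, so the example does not depend on how those cases are interpreted. The sequence stays at $e$ for every other choice of $\lambda_n>0$ and $\delta_n>0$ as well. The example covers the Euclidean plane with any $p\ne2$, and the exponent $p=2$ with any $\sigma\ne2$.

In the remaining examples $E_1=E_2$ is the Euclidean plane, $p=2$, $A=I$ and $x_1\ne0$. In both, $\Omega=\{0\}$, the demiclosedness hypothesis holds, and $r_n=0$ for all $n$. Hence $w_n=x_n$ under either (2.2) or (2.7), and the inequality in (C3) is trivial.

**Example 4.2.** Condition (C1) cannot be weakened to $\Omega\ne\emptyset$. Take $U=0$, $T=I$, $K=Q=\{x_1\}$ and $\delta_n=1$, with $K_1=K$ or $K_1=E_1$. Then $x_n=u_n=x_1\notin\Omega$ for all $n$.

**Example 4.3.** Condition (C2) cannot be omitted. Take $U=I$, $T=0$, $K=K_1=Q=\mathbb R^2$ and $\delta_n=2^{-n}$. Then $u_n=x_n/(1+\delta_n)$. By induction, $x_n$ is a positive multiple of $x_1$,
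$$K_{n+1}=\Big\{v:\Big\langle x_1,\,v-\frac{x_n+u_n}2\Big\rangle\le0\Big\},\qquad x_{n+1}=\frac{x_n+u_n}2=\Big(1-\frac1{2(2^n+1)}\Big)x_n .$$
The infinite product of these factors is positive. So $\{x_n\}$ converges to a nonzero point, which is not in $\Omega$.
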